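# Separating and inpainting sparsity patterns for multiple measurements – Tight trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized orthogonal matching pursuit (GM-OMP) describes the support of a multiple measurement problem as a union of patterns. Each pattern is connected and Lipschitz continuous across the $N$ sensors. The guarantee of one iteration per pattern requires that the patterns do not intersect. Without this assumption, the known bound grows linearly in $N$. We ask how far this bound can be improved by any polynomial-time method that may enlarge the connectivity radius by a factor $a\ge2$ and the Lipschitz constant by a factor $b\ge1$.

A union of two patterns can be written efficiently as a union of $O(1+N/(ab))$ relaxed patterns. If entries outside the given support may be filled in, then $1+N/(ab^2)$ patterns suffice up to logarithmic factors, even after an arbitrary loss of entries. Unless P = NP, neither exponent can be lowered when $a$ and $b$ grow like fixed powers of $N$. The first lower bound holds for planar sensors and scalar parameters. The second holds for a single, partially observed pattern with sensors and parameters in $\mathbb Z^3$.

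## I. Introduction

Many measurement setups record the same object with a large number of sensors. Examples are seismic exploration, ultrasonic testing and networks of weather stations [1], [2]. Each recorded vector is sparse in a dictionary, and the active atoms move from one sensor to the next. The surfaces traced by these atoms often describe the objects of interest, such as earth layers or material defects.

Formally, we are given a dictionary $D$ and data $B=DX$, where $X$ has one sparse column for each of the $N$ sensors. Classical methods for this multiple measurement vector problem assume a common support [3]. Boßmann [1] instead assumes that $\operatorname{supp}X$ is a union of $L$ connected Lipschitz patterns. His algorithm GM-OMP selects one pattern per iteration.

Under a coherence condition, GM-OMP needs $L$ iterations if the patterns do not intersect [1, Thm. 2]. For intersecting patterns, the number of iterations is only bounded by the number of non-zero entries, which can be $LN$ [1, Thm. 3]. Perturbed patterns are handled by enlarging the Lipschitz constant, and independently lost entries by enlarging the connectivity radius [1, Thms. 4 and 5]. Approximation within an enlarged model is also a standard device in model-based compressed sensing [4].

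Two exact problems in this setting are known to be NP-hard. One is the selection of the best pattern [1, Thm. 1]. The other is the computation of the least number of elementary structures in the pairwise model of Boßmann, Krause-Solberg, Maly and Sissouno [2]. Neither result excludes an efficient method that returns a few more patterns with slightly larger parameters.

Related questions have been studied for Lipschitz maps. Kyng et al. [5] remove outliers from scalar Lipschitz data in polynomial time. Haney et al. [6] prove a hardness factor of $\log^{1/4-\varepsilon}n$ for the stretch of retractions of weighted graphs. Topological arguments give hardness results for embeddings into $\mathbb R^d$ [7] and for the Lipschitz constants of maps to spheres [8]. These works do not treat covers by connected patterns.

Here we determine the trade-off between the number of patterns and both relaxations. For $L\le2$, $a\ge2$ and P ≠ NP, the number of patterns that can be guaranteed efficiently is $1+N/(ab)$ without inpainting and $1+N/(ab^2)$ with inpainting, up to arbitrarily small powers of $N$. The next section states the results and gives the algorithms. The third section constructs the examples that prove the lower bounds.

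## II. The Algorithms

We first formulate the two covering problems and state our theorems. The third subsection proves the upper bound for separation. Inpainting is treated in the last subsection.

### A. GM-OMP and pattern covers

Let $\mathscr M$ be a metric space of $N$ sensors and $\mathscr P$ a finite metric space of dictionary parameters. Both are part of the input, and both metrics are denoted by $d$. Subsets of $\mathbb R^k$ carry the Euclidean metric. An *entry* is a pair $(m,p)\in\mathscr M\times\mathscr P$. A set is *$\alpha$-connected* if any two of its points are joined, within the set, by a chain with steps of length at most $\alpha$.

As in [1], a set $J$ of entries belongs to $\mathbb J(\alpha,\gamma)$ if its sensors are $\alpha$-connected and

$$d(p,p')\le\gamma\,d(m,m')\qquad\text{for all }(m,p),(m',p')\in J. \tag{1}$$

Thus a pattern is the graph of a $\gamma$-Lipschitz map on an $\alpha$-connected set of sensors. We assume $0<\alpha,\gamma<\infty$ and rescale the metrics so that $\alpha=\gamma=1$. The relaxed patterns then form the set $\mathbb J(a,b)$.

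**Definition 1.** Let $J_1,\dots,J_L\in\mathbb J(1,1)$ be unknown.

- *Separation:* Given $S=J_1\cup\dots\cup J_L$, find $K$ patterns in $\mathbb J(a,b)$ whose union equals $S$.
- *Inpainting:* Given $S\subseteq J_1\cup\dots\cup J_L$, find $K$ patterns in $\mathbb J(a,b)$ whose union contains $S$.

In both problems the returned patterns may overlap.

**Remark 1.** Let $D$ be the identity and $S=\operatorname{supp}X$. The residual of GM-OMP vanishes exactly when the selected patterns cover $S$. Hence lower bounds on $K$ are lower bounds on the number of iterations for every polynomial-time selection rule. Separation corresponds to rules that select only entries of $S$, as the greedy rule of [1] does. Inpainting corresponds to unrestricted rules.

### B. Feasible set and relaxation

Our first theorem describes the effect of the relaxation on separation.

**Theorem 1.**

(i) *Let $L\le2$ or $\mathscr P\subset\mathbb R$. For all $a\ge2$ and $b\ge1$, separation can be solved in polynomial time with*
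$$K\le L^2\Big(1+\frac{32N}{ab}\Big).$$

(ii) *Fix $C\ge1$, $s,t\ge0$ and $\varepsilon>0$ with $s+t+\varepsilon<1$. Unless* P = NP, *no polynomial-time algorithm solves separation with*
$$a=CN^s,\qquad b=CN^t,\qquad K\le CN^{1-s-t-\varepsilon}.$$
*This holds even for two disjoint patterns, $\mathscr M\subset\mathbb Z^2$ and equispaced parameters $\mathscr P\subset\mathbb R$.*

In particular, the linear iteration bound of [1] cannot be improved to $N^{1-\varepsilon}$ by an efficient rule that stays inside the support, unless P = NP. Leaving the support gains one more factor $b$, and in general no more.

**Theorem 2.**

(i) *Let $L\le2$ or $\mathscr P\subset\mathbb R$, and put $\lambda=\lfloor\log_2N\rfloor+1$. For all $a\ge2$ and $b\ge1$, inpainting can be solved in polynomial time with*
$$K\le L^2\lambda\Big(1+\frac{512\lambda N}{ab^2}\Big).$$

(ii) *Fix $C\ge1$, $s,t\ge0$ and $\varepsilon>0$ with $s+2t+\varepsilon<1$. Unless* P = NP, *no polynomial-time algorithm solves inpainting with*
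$$a=CN^s,\qquad b=CN^t,\qquad K\le CN^{1-s-2t-\varepsilon}.$$
*This holds even if $L=1$, $\mathscr P\subset\mathbb Z^3$ and $\mathscr M$ is a simple lattice path in $\mathbb Z^3$.*

The next theorem shows that neither lower bound extends to sensors on a line, and that the second does not extend to scalar parameters. It follows from classical tools.

**Theorem 3.**

(i) *If $\mathscr M\subset\mathbb R$, both problems can be solved in polynomial time with $a=b=1$ and $K\le L$.*

(ii) *If $\mathscr P\subset\mathbb R$, inpainting can be solved in polynomial time with $a=3$, $b=2$ and $K\le L$.*

### C. Theoretical results

Let $\Omega$ be the set of permitted entries, i.e., $\Omega=S$ for separation and $\Omega=\mathscr M\times\mathscr P$ for inpainting. The *entry graph* joins two elements of $\Omega$ if their sensors and their parameters both have distance at most $1$. Each $J_l$ is connected in this graph and has at most $N$ elements.

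**Lemma 1.** *Let $L\le2$ or $\mathscr P\subset\mathbb R$, and let $r\ge1$ be an integer. In polynomial time, $S$ can be split into at most $L^2(1+N/r)$ parts. Each part is the graph of a $1$-Lipschitz map and lies in a ball of radius $2r$ of the entry graph.*

*Proof.* We first split $S$ into at most $L$ sets that satisfy (1) with $\gamma=1$. For $L\le2$, the graph of violating pairs is empty or bipartite, and we color it.

For $\mathscr P\subset\mathbb R$, write $(m,p)\prec(m',p')$ if $p'-p>d(m,m')$. This is a strict partial order, a fact also used in [5]. A chain meets each $J_l$ at most once. Sorting the entries by the length of the longest chain ending in them gives at most $L$ antichains, and antichains satisfy (1).

Next choose a maximal set $Z\subseteq S$ with pairwise graph distances greater than $2r$. The balls of radius $2r$ around $Z$ cover $S$, and the balls of radius $r$ are disjoint. If $J_l$ contains at least two points of $Z$, then each of their $r$-balls contains at least $r$ entries of $J_l$. Hence $|Z|\le L(1+N/r)$. Assign each entry to a nearest point of $Z$ and intersect the two partitions. ∎

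**Lemma 2.** *Let $V\subseteq\mathscr M$ be $1$-connected, $\emptyset\ne A\subseteq V$ and $\rho=(a-1)/2$. Suppose that $F:V\to\mathscr P$ satisfies*
$$d(F(m),F(m'))\le b\,d(m,m')$$
*whenever $m,m'\in A$ or $d(m,m')>\rho$. Then one can find in polynomial time a set $A'$ with $A\subseteq A'\subseteq V$ such that the graph of $F|_{A'}$ lies in $\mathbb J(a,b)$.*

*Proof.* Start with $A'=A$. While some sensor of $V$ has distance greater than $\rho$ from $A'$, add it. Then $F|_{A'}$ is $b$-Lipschitz. Any two points of $A'$ are joined by a chain in $V$ with steps at most $1$. Moving each point of this chain to a nearest point of $A'$ gives steps at most $2\rho+1=a$. ∎

Note that $\rho\ge a/4$ for $a\ge2$.

*Proof of Theorem 1(i).* If $ab<16$, return the at most $LN$ entries of $S$ as single patterns. Otherwise apply Lemma 1 with $r=\lfloor ab/16\rfloor\ge ab/32$.

Let a part be the graph of $f:A\to\mathscr P$, and let $V$ be the set of sensors of its ball. Then $V$ is $1$-connected. Extend $f$ to a map $F$ on $V$ by choosing, for each further sensor, any entry of the ball. Two values of $F$ have distance at most $4r\le b\rho$. Lemma 2 gives a pattern that contains the part and lies in $S$. ∎

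### D. Post processing

Inpainting allows us to move all parameters of a part gradually to one common value. One factor $b$ lets us neglect parameter differences of order $ab$. The second factor is the speed at which we move to the common value. The decomposition below is the ball growing method of [9], [10].

*Proof of Theorem 2(i).* Put $\sigma=ab/(32\lambda)$ and $r=\lfloor b\sigma/4\rfloor$. If $r=0$ or $ab<32$, then $ab^2\le512\lambda$ and single entries suffice. Otherwise $r\ge ab^2/(256\lambda)$. By Lemma 1, it is enough to cover each part with $\lambda$ patterns.

Let the part be the graph of $f$, and let $(m^*,p^*)$ be the center of its ball. Let $V$ be the $1$-connected component of $\mathscr M$ that contains $m^*$. It contains the domain of $f$.

*Step 1: blocks.* Let $R$ be the set of sensors of the part that are still uncovered. Pick $c\in R$, and let $R_k$ be the set of points of $R$ within distance $2\sigma k$ of $c$. Take the least $k\ge0$ with $|R_{k+1}|\le2|R_k|$. Since $|R_k|\ge2^k$, we have $k<\lambda$. Declare $R_k$ a block with center $c$, delete $R_{k+1}$ from $R$, and repeat until $R$ is empty.

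The blocks have radius at most $2\sigma\lambda=ab/16$ and mutual distances greater than $2\sigma$. Their union $A$ contains at least half of the uncovered sensors. We now cover the graph of $f|_A$ with one pattern. After $\lambda$ such rounds, no sensor is left.

*Step 2: filling in.* For each center $c$, the entry graph provides parameters
$$\pi_c(0)=f(c),\ \pi_c(1),\ \dots,\ \pi_c(2r)=p^*$$
with consecutive distances at most $1$. Let $m\in V$. If $d(m,A)\ge\sigma$, put $G(m)=p^*$. Otherwise exactly one block has distance less than $\sigma$ from $m$. With $c$ its center, put
$$G(m)=\pi_c\big(\lfloor 2r\,d(m,A)/\sigma\rfloor\big).$$
We claim that
$$d(G(m),G(m'))\le\frac{2r}{\sigma}\,d(m,m')+2\le\frac b2\,d(m,m')+2. \tag{2}$$
If $m$ and $m'$ involve at most one block, this holds because $d(\cdot,A)$ is $1$-Lipschitz. If they involve different blocks, we compare both values with $p^*$ and use
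$$d(m,m')\ge(\sigma-d(m,A))+(\sigma-d(m',A)).$$

Set $F=f$ on $A$ and $F=G$ elsewhere. On $A$, the values of $F$ and $G$ have distance at most $ab/16$. Suppose that $d(m,m')>\rho\ge a/4$ and that at most one of the two sensors lies in $A$. Then (2) and $ab\ge32$ give
$$d(F(m),F(m'))\le\frac b2\,d(m,m')+2+\frac{ab}{16}\le b\,d(m,m').$$
Lemma 2 yields the pattern. ∎

*Proof of Theorem 3.* (i) Draw an arc from $(m,p)\in\Omega$ to $(m',p')\in\Omega$ if $0<m'-m\le1$ and $d(p,p')\le m'-m$. By the triangle inequality, the patterns of $\mathbb J(1,1)$ inside $\Omega$ are exactly the directed paths. Reachability is a partial order on $S$, and $S$ is covered by $L$ chains. A minimum chain partition can be computed by bipartite matching [11]. Each chain extends to a directed path.

(ii) Every $J_l$ lies in a product $V\times I$ of $1$-connected components of $\mathscr M$ and $\mathscr P$. Apply the antichain partition from Lemma 1 in each product separately. In total this gives at most $L$ graphs of $1$-Lipschitz maps $f:A\to I$.

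Extend each map to $V$ by McShane's formula $\min_{m'\in A}(f(m')+d(m,m'))$ [12]. Truncate at $\max I$ and round to a nearest point of $I$. Rounding moves a value by at most $1/2$, so the resulting extension satisfies $|F(m)-F(m')|\le d(m,m')+1$. Lemma 2 applies with $a=3$ and $b=2$. ∎

## III. Examples

We prove the two lower bounds by explicit constructions. First we isolate the choice of parameters, which is common to both.

### A. From examples to lower bounds

Let $e=1$ for separation and $e=2$ for inpainting. Each construction takes an instance of an NP-complete problem, of size $n_0\ge2$, together with integers $a,b,T\ge1$. In time polynomial in $n_0,a,b,T$, it returns $\mathscr M$, $\mathscr P$ and $S$ with three properties.

- **Size:** $N\le n_0^{c}\,ab^eT$ for an absolute constant $c$.
- **Completeness:** For a yes-instance, $S$ is a valid input of the kind stated in the theorem.
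- **Soundness:** For a no-instance, $S$ has $T$ entries of which no two lie in a common pattern $J\in\mathbb J(a,b)$ with $J\subseteq\Omega$.

These properties imply Theorems 1(ii) and 2(ii). Suppose that an algorithm as described there exists. By slightly weakening its guarantee, we may assume that $C,s,t,\varepsilon$ are rational. Put $N_0=n_0^{c'}$ for an integer $c'>c/\varepsilon$, and choose
$$a=\lceil CN_0^s\rceil,\qquad b=\lceil CN_0^t\rceil,\qquad T=\lceil CN_0^{1-s-et-\varepsilon}\rceil+1.$$
Then $N=O(n_0^cN_0^{1-\varepsilon})$, so $N\le N_0$ for large $n_0$. On a yes-instance, the algorithm returns a cover by fewer than $T$ permitted patterns of $\mathbb J(a,b)$. On a no-instance, no such cover exists. Running the algorithm up to its time bound and checking its output therefore decides the NP-complete problem.

### B. Example 1: Two crossing surfaces

In this example two surfaces approach each other many times. Each time, one has to decide whether they cross. The construction is a geometric form of the reduction for paths with forbidden pairs [13], repeated in series. Connectivity is known to create gaps of this size in subgraph problems [14].

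*Proof of Theorem 1(ii).* We reduce from not-all-equal 3-SAT [15] with $n$ variables. List every clause together with the clause obtained by negating all its literals. This gives clauses $C_0,\dots,C_{\ell-1}$ with $\ell$ even, which we continue periodically. An assignment $\nu\in\{\pm1\}^n$ satisfies all of them exactly if it solves the original instance. In that case $-\nu$ satisfies them as well.

*Construction.* Put $\eta=a+1$, $H=8ab$ and $E=n(2H+1)-1$. Cut $\{0,\dots,E\}$ into $n$ consecutive strips of $2H+1$ integers, with midpoints $c_1,\dots,c_n$. For $x$ in strip $i$, let
$$\psi(x)=H+\tfrac12-|x-c_i|.$$
The parameters are the half-integers $-H-\frac12,\dots,H+\frac12$.

The sensors are the lattice points of the following segments.

- There are $3\ell T$ *lanes* $[0,E]\times\{k\eta\}$, $0\le k<3\ell T$. Lanes $3j,3j+1,3j+2$ form *row* $j$ and correspond to the three literals of $C_j$.
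- In each row, two vertical segments at $x=0$ and $x=E$ join the three lanes.
- A vertical *link* joins row $j$ to row $j+1$. It lies at $x=E$ for even $j$ and at $x=0$ for odd $j$.

Thus $N=O(n\ell\,abT)$.

At each sensor $(x,y)$, the set $S$ contains the two parameters $\pm\psi(x)$, except for one hole per lane. If the literal of the lane is true for $\nu_i=\epsilon$, we omit the parameter $-\epsilon\psi(x)$ for $|x-c_i|\le a$.

*Completeness.* Let $\nu$ satisfy all clauses. Put $F(x,y)=\nu_i\psi(x)$ on strip $i$. This function is $1$-Lipschitz, since $\psi=\frac12$ at both ends of each strip. Let $J_1$ and $J_2$ be the intersections of $S$ with the graphs of $F$ and $-F$. They partition $S$.

Both sets use all sensors of the vertical segments. In each set, a lane is either complete or is cut into two pieces, each attached to a vertical segment. Every row has a complete lane, because $\nu$ and $-\nu$ satisfy its clause. Hence $J_1,J_2\in\mathbb J(1,1)$.

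*Soundness.* Consider the entries $e_k=((0,3k\ell\eta),\frac12)$ for $0\le k<T$. Suppose that $J\subseteq S$ lies in $\mathbb J(a,b)$ and contains $e_k$ and $e_{k'}$ with $k<k'$. We show that the clauses are satisfiable. Fix a chain in $J$ from $e_k$ to $e_{k'}$ whose sensor steps are at most $a$.

Let $k\ell\le j<(k+1)\ell$. Call a sensor of row $j$ *inner* if $a<x<E-a$. The other sensors fall into two sets at distance greater than $a$. One consists of the earlier rows, their links and the entrance end of row $j$, and it contains the sensor of $e_k$. The other contains the sensor of $e_{k'}$.

Some section of the chain therefore passes from the first set to the second through inner sensors only. Different lanes have distance greater than $a$, so this section stays in one lane. It starts and ends within distance $2a$ of opposite ends of that lane. Hence, for every $i$, it contains an entry $e_{j,i}$ with $|x-c_i|\le a$.

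The sensors of $e_{j,i}$ and $e_{j+1,i}$ have distance at most $2a+5\eta\le12a$. If their parameters had opposite signs, these would differ by at least $2(H-a)>12ab$, which violates (1). So the sign $\nu_i$ of the parameter of $e_{j,i}$ is the same in all $\ell$ rows. Because of the holes, $\nu$ makes the literal of each traversed lane true. Thus $\nu$ satisfies all clauses. ∎

### C. Example 2: One pattern along a curve

With inpainting, holes in the support are no obstacle. The obstacle must now come from the geometry of the two spaces. We let the sensor curve pass many times along the same arcs. The Lipschitz condition forces all nearby passages along one arc to act in the same way on the levels of the parameter space. Thus every pattern evaluates a word in a group.

Permutations act on the right. Let the alternating group $A_5$ act on $\{0,\dots,4\}$, and on $\mathbb Z$ by $(5k+i)^g=5k+i^g$. Let $\tau$ add $5$ to every multiple of $5$ and fix all other integers. Denote the elements of $A_5$ and $\tau$ by $g_1,\dots,g_{61}$, and the group they generate by $\Gamma$. Each $g_r^{\pm1}$ moves every integer by at most $5$.

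The action on residues modulo $5$ is a homomorphism $\Gamma\to A_5$. Its kernel is abelian, since its elements translate each residue class.

The word $w$ in the next proof is the commutator construction of Goldmann and Russell [16] and Horváth et al. [17]; see also Barrington [18]. Note that $60$-colorability is NP-complete, as one can join a clique of size $57$ to an instance of $3$-colorability.

**Lemma 3.** *Given a graph with at least one edge, one can compute in polynomial time an alternating word*
$$W=\xi_{i_0}\,\xi_{i_1}^{-1}\,\xi_{i_2}\cdots\xi_{i_{\ell-1}}^{-1}$$
*of even length $\ell\ge30$ in variables $\xi_1,\dots,\xi_n$, $n\le\ell$, with the following properties.*

(i) *If the graph is $60$-colorable, then some assignment $\xi_i=g_{r(i)}$ gives $u^W=u+150$ for all $u\in5\mathbb Z$.*

(ii) *Otherwise $W=1$ for every assignment of elements of $\Gamma$.*

*Proof.* Take a variable $\xi_v$ for each vertex and the word $\xi_v\xi_{v'}^{-1}$ for each edge $vv'$. Combine these words along a balanced binary tree. At each node, replace two words $U,V$ by the commutator of $U$ and $\zeta V\zeta^{-1}$, where $\zeta$ is a new variable. The length of the final word $w$ is at most quadratic in the number of edges.

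If the graph is not $60$-colorable, every assignment in $A_5$ makes some edge word trivial, and so $w=1$. If it is colorable, all edge words can be made non-trivial. The conjugates of any $V\ne1$ generate $A_5$, whose center is trivial. Hence the variables $\zeta$ can be chosen one after another so that $w\ne1$. After conjugating all values by a common element, we have $0^w\ne0$.

With a new variable $\chi$, put $W=\chi^{30}w\chi^{-30}w^{-1}$. In the colorable case, $\chi=\tau$ gives (i). In the other case, $w$ lies in the abelian kernel for every assignment in $\Gamma$. So does $\chi^{30}$, since $A_5$ has exponent $30$. This gives (ii).

Finally, take a new variable $\xi_*$, substitute $\xi\xi_*^{-1}$ for every variable $\xi$ without cancelling, and renumber. The word becomes alternating. Property (ii) is preserved, and (i) holds with $\xi_*=1$. ∎

*Proof of Theorem 2(ii).* Take $W$ from Lemma 3 and continue the indices $i_j$ periodically. Put
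$$\theta=5ab,\qquad\eta=250\theta,\qquad\delta=2b\ell\eta,\qquad H=4\delta,\qquad H'=260H.$$

*The parameter space.* The *levels* are the integers $u$ with $|u|\le5\ell T$. Each level has a left *rail* $\{0\}\times[0,62H]\times\{u\theta\}$ and a right rail $\{H\}\times[0,62H]\times\{u\theta\}$. Whenever $u$ and $u'=u^{g_r}$ are levels, we add a *rung of type $r$*,
$$(0,y,u\theta)\to(\tfrac H2,y,u\theta)\to(\tfrac H2,y,u'\theta)\to(H,y,u'\theta),\qquad y=rH+(u\bmod10)\theta .$$
Let $\mathscr P$ consist of the lattice points of all rails and rungs. This is a finite piece of a permutation voltage cover [19] of a ladder.

Two rungs with the same $y$ are vertical translates by a multiple of $10\theta$, and each has vertical extent at most $5\theta$. Hence all rungs are disjoint. They meet the rails only at their ends.

*The sensors.* For $0\le j<\ell T$, *passage* $j$ is the arc
$$(0,0,j\eta)\to(0,i_jH',j\eta)\to(H',i_jH',j\eta)\to(H',0,j\eta).$$
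A vertical segment joins passages $j$ and $j+1$. It lies above $(H',0)$ for even $j$ and above $(0,0)$ for odd $j$. The lattice points of these arcs and segments form a simple path $\mathscr M$. It traverses even passages from left to right and odd passages from right to left. We have $N=O(\ell^3ab^2T)$ and $|\mathscr P|=O(N)$.

The given support is
$$S=\{(m_k,p_k)\mid0\le k<T\},\qquad m_k=(0,0,k\ell\eta),\quad p_k=(0,0,150k\theta).$$

*Completeness.* Take the assignment from Lemma 3(i). Let $u_j$ be the image of $0$ under the first $j$ letters of $WW\cdots$. Then $|u_{j+1}-u_j|\le5$ and $u_{k\ell}=150k$.

Let $\pi_j$ be the path in $\mathscr P$ that starts at $y=0$ on a left rail, crosses along the rung of type $r(i_j)$, and returns to $y=0$ on the right rail. Its left and right levels are $(u_j,u_{j+1})$ for even $j$ and $(u_{j+1},u_j)$ for odd $j$. Its length is at most $123H+23\theta\le H'/2$. Parametrize it by arc length and keep it constant after its end. For sensors define
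$$f(x,y,z)=\pi_j(\lfloor x/2\rfloor)\qquad\text{if }|z-j\eta|<\eta .$$
On the vertical segments, both possible choices of $j$ give the same value. Also $f(m_k)=p_k$. It remains to show that $f$ is $1$-Lipschitz.

Let $v=(x,y,z)$ and $v'=(x',y',z')$ have distance $\Delta$. If $|z-z'|<\eta$, one index $j$ serves both points, and so $\|f(v)-f(v')\|\le|x-x'|$.

Otherwise $\Delta\ge\eta$. Use $j=\lceil z/\eta\rceil$ and $j'=\lceil z'/\eta\rceil$. The third coordinates of the two images differ by at most
$$5\theta(|j-j'|+1)\le15\theta\Delta/\eta .$$
For the first two coordinates, let $U_r$ be the planar path $(0,0)\to(0,rH)\to(H,rH)\to(H,0)$, parametrized in the same way. The path $\pi_j$ arises from $U_{r(i_j)}$ by inserting pieces of total length at most $23\theta$. So its projection stays within $46\theta$ of $U_{r(i_j)}$ at all times. Moreover,
$$\big\|U_{r(i_j)}(\lfloor x/2\rfloor)-U_{r(i_{j'})}(\lfloor x'/2\rfloor)\big\|\le\Delta/2+1 .$$
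This is clear if $i_j=i_{j'}$. It also holds if $x$ or $x'$ lies in $\{0,H'\}$, because all $U_r$ have the same endpoints. In the remaining case $\Delta\ge|y-y'|\ge H'$, while the left side is at most $62H$. Altogether,
$$\|f(v)-f(v')\|\le\frac\Delta2+1+92\theta+\frac{15\theta\Delta}{\eta}\le\Big(\frac12+\frac{108}{250}\Big)\Delta\le\Delta .$$
Thus the graph of $f$ is a single pattern in $\mathbb J(1,1)$ that contains $S$.

*Soundness.* Assume that the graph is not $60$-colorable. We proceed in three steps.

*Step 1: levels and crossings.* Call a parameter *left* if $x\le H/2$ and *right* otherwise. On a rail, let $\operatorname{lev}(p)$ be the level of the rail. On a rung from level $u$ to level $u'$, let $\operatorname{lev}(p)=u$ at left points and $\operatorname{lev}(p)=u'$ at right points.

For $\|p-p'\|\le\delta$ we define $\omega(p,p')\in\Gamma$. If both points are on the same side, put $\omega(p,p')=1$. Otherwise both are within $H/4$ of the middle plane, so they lie on rungs. These rungs have the same type $r$, because $H-9\theta>\delta$. Put $\omega(p,p')=g_r$ if $p$ is left, and $\omega(p,p')=g_r^{-1}$ if $p$ is right. Then
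$$\omega(p,p')\,\omega(p',p'')=\omega(p,p'')\quad\text{if all three distances are at most }\delta, \tag{3}$$
$$\operatorname{lev}(p')=\operatorname{lev}(p)^{\omega(p,p')}\quad\text{if }\|p-p'\|<\theta. \tag{4}$$

For (3), the three points are either all on one side or all on rungs of one type. For (4), note that rails and rungs consist of edges of the grid $\theta\mathbb Z^3$, and that disjoint grid edges have distance at least $\theta$. So $p$ and $p'$ lie on one rail, on one rung, or next to a point where a rung meets a rail. In each case (4) holds by definition.

*Step 2: filling the gaps of a pattern.* Suppose that $J\in\mathbb J(a,b)$ contains $(m_k,p_k)$ and $(m_{k'},p_{k'})$ with $k<k'$. Let $J$ be the graph of $f$.

The path $\mathscr M$ consists of edges of the grid $\eta\mathbb Z^3$. Hence two sensors at distance at most $a$ lie on equal or consecutive edges, and are at most $2a$ steps apart along the path. Since the sensors of $J$ are $a$-connected, successive sensors of $J$ in path order are at most $2a$ steps apart.

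Extend $f$ to all sensors between $m_k$ and $m_{k'}$ by copying the value at the last preceding sensor of $J$. Then
$$\|f(v)-f(v')\|\le b(\|v-v'\|+4a) \tag{5}$$
for all these sensors. For consecutive ones we even have $\|f(v)-f(v')\|\le2ab<\theta$.

*Step 3: evaluating the word.* Fix $q$ with $k\le q<k'$. Let $v_0=m_q,v_1,\dots,v_M=m_{q+1}$ be the corresponding section of the path. Call two of its sensors *close* if their projections to the $xy$-plane have distance at most $1$. By (5), the images of close sensors have distance at most $b(\ell\eta+1+4a)\le\delta$. For close sensors we may therefore write $[v,v']=\omega(f(v),f(v'))$.

Above each projected point choose one sensor of the section, and choose $m_q$ above the origin. Let $\hat v$ be the chosen sensor with the same projection as $v$. The sensors $v_i,v_{i+1},\hat v_i,\hat v_{i+1}$ are pairwise close, so (3) gives
$$[v_i,v_{i+1}]=[v_i,\hat v_i]\,[\hat v_i,\hat v_{i+1}]\,[\hat v_{i+1},v_{i+1}].$$
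When we multiply these identities in order, the outer factors cancel in pairs:
$$\prod_{i=0}^{M-1}[v_i,v_{i+1}]=\Big(\prod_{i=0}^{M-1}[\hat v_i,\hat v_{i+1}]\Big)\,[m_q,m_{q+1}]. \tag{6}$$

Each factor in the parentheses depends only on the projected step, and vertical steps contribute $1$. All passages with the same index $i_j$ have the same projection. Hence passage $j$ contributes an element $h_{i_j}\in\Gamma$ that depends only on $i_j$ when traversed from left to right, and $h_{i_j}^{-1}$ when traversed from right to left. The product in parentheses is therefore $W(h_1,\dots,h_n)$. By Lemma 3(ii), it equals $1$.

Now (4) and (6) show that $\operatorname{lev}f(m_{q+1})$ arises from $\operatorname{lev}f(m_q)$ by applying $[m_q,m_{q+1}]$. This element is of the form $g_r^{\pm1}$, so the level changes by at most $5$. Summing over $q$ gives
$$150(k'-k)=\operatorname{lev}(p_{k'})-\operatorname{lev}(p_k)\le5(k'-k),$$
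a contradiction. Hence no pattern of $\mathbb J(a,b)$ contains two entries of $S$. ∎

**Remark 2.** In the completeness part, $f$ is defined on all sensors. Take $a=1$, $T=2$ and $b$ a large power of the input size. For every fixed $0<\varepsilon<1/2$, it is then NP-hard to distinguish whether a map from two points of $\mathscr M$ to $\mathscr P$ has a $1$-Lipschitz extension $\mathscr M\to\mathscr P$ or has no $N^{1/2-\varepsilon}$-Lipschitz extension. Here both spaces are finite subsets of $\mathbb Z^3$.

## IV. Conclusion

For at most two underlying patterns, $a\ge2$ and P ≠ NP, we determined the exponent of the number of relaxed patterns that an efficient method can guarantee. It is that of $1+N/(ab)$ if the patterns stay inside the support, and that of $1+N/(ab^2)$ if entries may be filled in. Both lower bounds are worst-case results and already hold for the identity dictionary. For scalar parameters, inpainting with a constant relaxation removes the obstruction completely.

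Three cases remain open: inpainting with planar parameters, matching upper bounds for $1\le a<2$, and upper bounds for three or more patterns with general parameter spaces.
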